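# A SHORT PROOF THAT BOUND IMPROVING SEQUENCES CONVERGE

Claude

*Autonomous unpublished manuscript*

**Table of contents**

1. Headings
2. Text
3. Appendix (Table)

## 1. HEADINGS

### 1.1. TITLE

A short proof that bound improving sequences converge

### 1.2. ABSTRACT

This note gives a short, self-contained proof of a theorem of Bárcia: for a feasible minimization problem on a finite set, under his hypothesis on the level sets of the objective, the bound improving sequence started from any lower bound reaches the optimal value in finitely many steps.

An improving multiplier is read off from the point of a polytope nearest to the nonpositive orthant. No duality theorem, separation theorem or subgradient calculus is invoked.

### 1.3. KEYWORDS

Bound Improving Sequences, Lagrangean Relaxation, Nearest Point

## 2. TEXT

### 2.1. INTRODUCTION

Let $X$ be a finite set, $f:X\to\mathbb R$, $g:X\to\mathbb R^m$ and $b\in\mathbb R^m$. We study the problem

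$$v=\min\{f(x):\ g(x)\ge b,\ x\in X\},\tag{1}$$

assumed feasible. Inequalities between vectors are componentwise.

Bárcia [1] proposed to add to (1) the constraint that $f(x)$ be at least a known lower bound, to take a Lagrangean dual, and to repeat with the resulting bound. His main result, Theorem 1 of [1], says that under hypothesis (4) below the bounds converge to $v$. The method was developed in [2], [3] and [4], and objective cuts are also used in [5].

The proof in [1] first shows, by a one-sided continuity argument, that the limit is a fixed point of the iteration. It then excludes fixed points below $v$ with two outside results: the description of the ascent directions of a dual function, Bazaraa and Shetty [6], and a further application of duality. We shall instead write down a multiplier that improves the bound.

The device we use is classical. Nearest points underlie the proof by von Neumann and Morgenstern [7] of Ville's theorem of the alternative [8]. Taking the positive part of a vector as the normal direction is familiar from Blackwell's approachability theory [9], as used by Hart and Mas-Colell [10]. Working with the image of $X$ under the objective and constraints is standard [6], and this image is pictured in [1]. Our contribution is the short proof obtained by combining these ideas.

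### 2.2. BOUND IMPROVING SEQUENCES

For $-\infty\le p\le v$ let $D[p]=\{x\in X: f(x)\ge p\}$. This set contains every optimal solution of (1), so it is not empty. For $d\in\mathbb R^m$ put

$$G[d,p]=\min_{x\in D[p]}\,[\,f(x)+d\cdot(b-g(x))\,].\tag{2}$$

The bound improving sequence is defined by

$$l(k+1)=F[l(k)],\qquad F[p]=\sup_{d\ge0}G[d,p].\tag{3}$$

In [1] the supremum is written as a maximum. Nothing below depends on its being attained.

Let $W(p)=\{b-g(x): x\in X,\ f(x)=p\}$, and write Co for the convex hull. The hypothesis of [1] is that, for every $p<v$,

$$\mathrm{Co}[W(p)]\text{ contains a vector}\le0\quad\Longrightarrow\quad W(p)\text{ contains a vector}\le0.\tag{4}$$

The following statement contains both Theorem 1 (convergence) and Theorem 2 (finite termination) of [1].

**THEOREM 1** (Bárcia): *Suppose that $X$ is finite, (1) is feasible, (4) holds and $-\infty\le l(0)\le v$. Then $l(k)=v$ for all large $k$. Moreover, every optimal solution of (1) solves the problem defining $G[0,v]$.*

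One lemma is needed. We write $|y|$ for the Euclidean norm and $y^+$ for the vector with components $\max(y_i,0)$. Comparing components shows that $y^+\cdot y=|y^+|^2$, and that $y\le w$ implies $|y^+|\le|w|$.

**LEMMA:** *Under the same assumptions, $F[p]>p$ for every $p<v$.*

**PROOF:** For $p=-\infty$ take $d=0$. For real $p$ set

$$a(x)=(f(x)-p,\ b-g(x))\in\mathbb R^{1+m},\qquad Z=\mathrm{Co}\{a(x):x\in D[p]\}.$$

No point of $Z$ is $\le0$. Indeed, the first components of these $a(x)$ are nonnegative, so a convex combination that is $\le0$ can involve only points with $f(x)=p$. By (4) there would then be a feasible point of cost $p<v$, which is impossible.

Choose $z$ minimizing $|z^+|$ on the compact set $Z$, and put $u=z^+$. Thus $u\ge0$ and $u\ne0$. Take any $x\in D[p]$ and let $h=a(x)-z$. For $0<t\le1$ the point $z+th$ lies in $Z$ and is $\le u+th$, so

$$|u|^2\le|(z+th)^+|^2\le|u+th|^2=|u|^2+2t\,u\cdot h+t^2|h|^2 .$$

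As $t$ can be arbitrarily small, $u\cdot h\ge0$. In other words,

$$u\cdot a(x)\ge u\cdot z=|u|^2 .$$

Write $u/|u|=(s,d)$, so that $s\le1$ and $d\ge0$. For every $x\in D[p]$ we have $f(x)-p\ge0$, and therefore

$$f(x)-p+d\cdot(b-g(x))\ \ge\ (s,d)\cdot a(x)\ \ge\ |u|.$$

Hence $F[p]\ge G[d,p]\ge p+|u|>p$. //

**PROOF OF THEOREM 1:** Let $x^*$ be optimal for (1) and let $p\le v$. Using $x^*$ in (2) gives $G[d,p]\le v$ for all $d\ge0$, so

$$p\le G[0,p]\le F[p]\le v.\tag{5}$$

At $p=v$ this reads $G[0,v]=F[v]=v=f(x^*)$, which proves the last assertion.

By (5) and the lemma, $l(k)$ never exceeds $v$, increases strictly while it is below $v$, and stays at $v$ once there. But $F[p]$ depends only on the subset $D[p]$ of the finite set $X$, so $F$ takes finitely many values. The sequence must therefore reach $v$. //

This completes the proof of Bárcia's results. The lemma also gives an iteration count.

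**THEOREM 2:** *Under the assumptions of Theorem 1, if $f$ takes $N$ distinct values in $[l(0),v)$, then $l(N+1)=v$.*

**PROOF:** Let $r$ be the least value of $f$ on $D[l(k)]$. Then $l(k)\le r\le v$ and $D[r]=D[l(k)]$, so $l(k+1)=F[r]$. If $r<v$, the lemma gives $l(k+1)>r$, and one of the $N$ values has been passed for good. This can happen at most $N$ times. Hence $r=v$ for some $k\le N$, and then $l(k+1)=F[v]=v$. //

### 2.3. GEOMETRIC INTERPRETATIONS

In the space of the vectors $a(x)$, the nonpositive orthant stands for "feasible, with cost at most $p$". Hypothesis (4) keeps $Z$ away from this orthant, and $|u|$ is the distance between the two sets. Each iteration raises the bound by at least that distance.

A Lagrangean function gives the objective the weight 1, whereas the unit normal $(s,d)$ gives it the weight $s$. In duality theory one usually divides by $s$, and must first rule out $s=0$. Here the cut $f(x)\ge p$ lets us raise $s$ to 1 instead. For this reason the proof needs no step length for $d$, and no separate treatment of empty level sets.

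Some separation argument cannot be avoided, because Theorem 1 contains Ville's theorem. Let $Q\subset\mathbb R^m$ be finite and nonempty, with no vector $\le0$ in $\mathrm{Co}[Q]$. Take

$$X=Q\cup\{0\},\qquad b=0,\qquad g(x)=-x,\qquad f=0\text{ on }Q,\qquad f(0)=1.$$

Then $v=1$ and (4) holds. Convergence from $l(0)=0$ forces $F[0]>0$, so some $d\ge0$ has $d\cdot q>0$ for all $q\in Q$. This is the nontrivial half of Ville's alternative. In our proof that work is done, in full, by the choice of $z$ and the two displays that follow it.

### 2.4. CONCLUSIONS

Bárcia's theorem, including finite termination, follows from one inequality and the finiteness of $X$. The only existence theorem used is that a continuous function attains its minimum on a polytope. Table 1 sets the argument beside the original one.

The original proof could also be shortened by quoting the convexification theorem for Lagrangean duals, Geoffrion [11], which [1] uses to interpret the 0-1 linear case. That theorem expresses $F[p]$ as a minimum over convex combinations, after which the observation that $Z$ has no point $\le0$ gives the lemma. This route moves the work into strong linear programming duality. The usual geometric proof of that result needs a nearest point argument like ours, together with the closedness of finitely generated cones (see Kager [12]) and the passage from Farkas' lemma to duality. The present proof needs neither of these further steps.

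Our comparison is with these two arguments. The full texts of [2]–[5] were not available to us.

### 2.5. REFERENCES

[1] Bárcia, P. 'Bound improving sequences: a tool for discrete programming', Working Paper 18, Faculdade de Economia, Universidade Nova de Lisboa, 1984.

[2] Bárcia, P. 'The bound improving sequence algorithm', Operations Research Letters, Vol 4, 1985.

[3] Bárcia, P. 'Constructive dual methods for discrete programming', Discrete Applied Mathematics, Vol 18, 1987.

[4] Bárcia, P., Holm, S. 'A revised bound improvement sequence algorithm', European Journal of Operational Research, Vol 36, 1988.

[5] Li, D., Wang, J., Sun, X.L. 'Computing exact solution to nonlinear integer programming: convergent Lagrangian and objective level cut method', Journal of Global Optimization, Vol 39, 2007.

[6] Bazaraa, M., Shetty, C. 'Nonlinear Programming', Wiley, 1979.

[7] von Neumann, J., Morgenstern, O. 'Theory of Games and Economic Behavior', Section 16, Princeton University Press, 1944.

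[8] Ville, J. 'Sur la théorie générale des jeux où intervient l'habileté des joueurs', in É. Borel, Traité du calcul des probabilités et de ses applications, Vol IV, no 2, Gauthier-Villars, 1938.

[9] Blackwell, D. 'An analog of the minimax theorem for vector payoffs', Pacific Journal of Mathematics, Vol 6, 1956.

[10] Hart, S., Mas-Colell, A. 'A simple adaptive procedure leading to correlated equilibrium', Econometrica, Vol 68, 2000.

[11] Geoffrion, A.M. 'Lagrangean relaxation for integer programming', Mathematical Programming Study, Vol 2, 1974.

[12] Kager, W. 'A short simple proof of closedness of convex cones and Farkas' lemma', arXiv:2208.11678, 2022.

## 3. APPENDIX (Table)

Table 1. THE TWO PROOFS

| Task | Proof in [1] | Present proof |
|---|---|---|
| Show that the limit is a fixed point | One-sided continuity lemma and passage to the limit | Not needed |
| Exclude fixed points below $v$ | Ascent direction theorem and duality, both quoted | One multiplier, checked directly |
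| Prove the assertion on $G[0,v]$ | Main argument repeated at $v$ | Inequality (5) at $p=v$ |
| Prove finite termination | Separate theorem, deduced from convergence | Obtained together with convergence |
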